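# ON THE RANDOM, GREEDY AND CYCLIC CHOICE OF STEP IN THE HITCHCOCK DISTRIBUTION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplex method for the $m\times n$ Hitchcock problem may bring in any cell of negative reduced cost. Write $N=m+n$. We construct problems, each with a specified starting solution, on which:

- a uniformly random choice (Random-Edge) takes $2^{\Omega(N^{1/4})}$ steps with probability tending to one;
- the choice of greatest improvement takes $2^{\Omega(N)}$ steps, although every cost is 1, 2, 5 or 11;
- a cyclic scan of the cells takes $2^{\Omega(\sqrt N)}$ steps, for a suitable numbering of the rows.

None of the steps counted is degenerate.

## 1. Introduction

M. M. Flood [1]¹ has justified an iterative method for the distribution problem of Hitchcock [2]. Apart from its treatment of degeneracy, it is the simplex method in the form given by Dantzig [3]. A step may bring in any cell of negative reduced cost. Flood proves termination for every choice of this cell, and regards the making of the choice as routine. N. Zadeh [4] later found that always taking the most negative cell can require exponentially many steps. J. B. Orlin [5] found a more elaborate rule that needs only polynomially many.

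Three simple rules might be expected to escape Zadeh's example. One may choose at random, or examine the cells in rotation, so that no cell is neglected. Or one may compute the actual saving of each possible step and take the greatest. These rules are known to fail on general linear programs [6, 7, 8], but the examples are not distribution problems. On networks there has been evidence in favor of two of them.²

We show that all three rules can require superpolynomially many steps on the Hitchcock problem. The main result concerns the random rule. The starting solution is part of each construction, and nothing is asserted about typical problems or about any standard way of starting.³

## 2. The Problem

Positive integers $r_i$, $c_j$, $d_{ij}$ are given, with $\sum r_i=\sum c_j$. We are to minimize $\sum d_{ij}x_{ij}$ subject to

$$\sum_{j=1}^n x_{ij}=r_i,\qquad \sum_{i=1}^m x_{ij}=c_j,\qquad x_{ij}\ge 0. \tag{2.1}$$

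As in [1], a solution of (2.1) is a *trial tree* if its positive cells, regarded as edges between rows and columns, form a spanning tree. There are then numbers $u_i,v_j$ such that

$$p_{ij}=d_{ij}+u_i-v_j \tag{2.2}$$

vanishes on the positive cells. A cell with $p_{ij}<0$ is *admissible*. It closes one circuit with the tree, and a *step* shifts as much as possible around this circuit. The three rules are as follows.

**Rule R** (Random-Edge). Choose an admissible cell uniformly at random.

**Rule G** (greatest improvement). Choose an admissible cell whose step lowers the cost most.

**Rule C** (cyclic scan). Scan the cells row by row, returning to the first after the last, and take each cell that is admissible when it is reached.

**Theorem 1.** *For every sufficiently large $K$ there is a problem with $m+n=O(K^4)$, and a trial tree, from which Rule R makes at least $2^K$ steps with probability at least $1-2^{-K}$.*

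**Theorem 2.** *For every $K\ge1$ there is a problem with $m=12K+1$, $n=6K+1$ and all $d_{ij}\in\{1,2,5,11\}$, and a trial tree, from which Rule G makes at least $3(2^{K+1}-3)$ steps. No tie occurs in these steps.*

**Theorem 3.** *For every $K\ge1$ there is a problem with $m+n=O(K^2)$, a numbering of its rows, and a trial tree, from which Rule C makes at least $2^{K+1}-3$ steps.*

In each case every datum has $O(K)$ binary digits, and every step counted leads from a trial tree to a trial tree. It is therefore immaterial how degeneracy is treated.

## 3. Networks

A *network* is a directed graph with an integral supply at each node. Each arc has integral bounds $\mathrm{lo}<\mathrm{hi}$ and an integral cost $\kappa\ge0$. A *flow* respects the bounds and makes outflow minus inflow equal to the supply at each node.

A *basis* is a spanning tree of *basic* arcs, together with a flow in which every other arc is at a bound. It is *non-degenerate* if no basic arc is at a bound. Its *potentials* satisfy $\pi(b)=\pi(a)+\kappa$ on each basic arc from $a$ to $b$. The *reduced cost* of any arc from $a$ to $b$ is $\kappa+\pi(a)-\pi(b)$.

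A nonbasic arc is *admissible* if it is at its lower bound with negative reduced cost, or at its upper bound with positive reduced cost. A *pivot* moves this arc away from its bound, changing the flow around its cycle until some arc reaches a bound. That arc, which may be the arc first moved, becomes nonbasic. The decrease in cost is the *gain*.

We use the standard conversion to a Hitchcock problem, with a row for each arc and a column for each node. For an arc $e$ from $a$ to $b$ carrying flow $f$, put

$$r_e=\mathrm{hi}-\mathrm{lo},\qquad x_{ea}=f-\mathrm{lo},\qquad x_{eb}=\mathrm{hi}-f,\qquad d_{ea}=\kappa+1,\qquad d_{eb}=1. \tag{3.1}$$

The other cells of the row carry zero and have cost $D+1$, where $D$ is a large integer. By conservation of flow, the column totals $c_j$ do not depend on the flow.

**Lemma A.** *A non-degenerate basis gives a trial tree. Suppose that $D$ exceeds the largest arc cost plus the largest difference between two potentials. Then row $e$ contains one admissible cell if the arc $e$ is admissible, and none otherwise. The step on this cell agrees with the pivot on $e$ and has the same gain.*

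Proof: The row of a basic arc has two positive cells and every other row has one, so the positive cells form a spanning tree. In particular the column totals are positive.

Put $v_a=-\pi(a)$ for each node $a$. Put $u_e=-1-\kappa-\pi(a)$ if $x_{ea}>0$, and $u_e=-1-\pi(b)$ if $x_{eb}>0$; these agree for a basic arc. If $e$ is at its lower bound, then $p_{ea}$ is its reduced cost. If it is at its upper bound, then $p_{eb}$ is minus its reduced cost. All cells outside (3.1) have $p>0$, by the choice of $D$. Finally, a cell of (3.1) vanishes exactly when its arc reaches a bound. ∎

We work with networks from now on.

## 4. The Method of Construction

We begin with a small network, the *skeleton*. It has a sequence of about $2^{K+1}$ pivots, obtained by always taking the admissible arc of lowest *level*. The admissible arcs of higher level are short cuts, and must be kept from entering.

Each arc is therefore replaced by a path, whose inner nodes carry side arcs of small capacity. Some small preliminary pivots are now needed before the path can carry a large flow. For Rule G one preliminary pivot suffices, and its gain is set according to the level.

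For Rule R this is not enough, since a cell that stays admissible is soon chosen. Here a path must be crossed one arc at a time, and paths of higher level are longer. All side arcs lead to one node $z$, whose potential rises and falls at alternate pivots of the skeleton. While it is high, the paths are crossed from their tails. While it is low, they are crossed from their heads. Whenever it changes, the progress made from the other end is quickly undone. Thus at every pivot of the skeleton a fresh race begins, and the shortest path wins it.⁴

## 5. The Skeleton

The nodes are $z$ and $s_k,t_k$ for $1\le k\le K$. We put $s_0=t_0=z$, and say that $s_k,t_k$ have level $k$. There are four arcs of each level $k\ge1$:

$$\alpha_k: s_{k-1}\to s_k,\qquad \alpha'_k: t_k\to t_{k-1},\qquad \beta_k: s_k\to t_{k-1},\qquad \beta'_k: s_{k-1}\to t_k.$$

There is one further arc $\omega: s_K\to t_K$. Each of $s_k,t_k$ has one entering and one leaving arc of level $k$.

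Let $J=2^{K+1}-3$. For odd $y$ with $|y|\le J$, define

$$y_K=y,\qquad y_{k-1}=2^k-|y_k|, \tag{5.1}$$

and let $f_y$ assign the values

$$\alpha_k:(-1-y_k)^+,\quad \alpha'_k:(1-y_k)^+,\quad \beta_k:(y_k+1)^+,\quad \beta'_k:(y_k-1)^+,\quad \omega:2^{K+1}-y. \tag{5.2}$$

All the $y_k$ are odd. The arcs of level $k$ give the net outflows

- $y_k+1$ at $s_k$, and $1-y_k$ at $t_k$;
- $2^k-1-y_{k-1}$ at $s_{k-1}$, and $y_{k-1}-2^k-1$ at $t_{k-1}$.

On adding these contributions and those of $\omega$, we see that the net outflow at every node is independent of $y$. We take it as the supply.

**Lemma B.** *Let $y$ be odd, with $|y|\le J$.*

(i) *There is exactly one $\nu\in\{1,\dots,K\}$ with $|y_\nu|=1$. The arcs on which $f_y$ is positive form a spanning tree $F(y)$. It contains $\omega$ and at most two arcs of each level, and all its flows are less than $2^{K+2}$.*

*Call the components $S\ni s_K$ and $T\ni t_K$ of $F(y)-\omega$ the two sides.*

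(ii) *A node of level $k\ge1$ on the side of $z$ is joined to $z$ by a path of $F(y)$ having one arc of each level $k,k-1,\dots,1$.*

(iii) *An arc outside $F(y)$ either joins the two sides or has both ends on the side of $z$. Among those directed from $S$ to $T$, exactly one has level $\nu$, and the others have higher level. Denote this one by $e(y)$.*

(iv) *$z\in S$ if $y\equiv1\pmod 4$, and $z\in T$ if $y\equiv3\pmod4$.*

(v) *If $y<J$, then $F(y+2)=F(y)+e(y)-e'(y)$ for some arc $e'(y)\ne\omega$, and $f_{y+2}-f_y$ sends two units around the cycle of $e(y)$. With respect to the sides of $F(y+2)$, the arc $e'(y)$ is directed from $T$ to $S$.*

Proof: If $3\le|y_k|\le2^{k+1}-3$, then $|y_{k-1}|\le 2^k-3$. For $k=1$ the upper bound is 1, so on descending from $K$ we meet a level $\nu\ge1$ with $|y_\nu|=1$. For $1\le k<\nu$, (5.1) then gives $|y_k|=2^{k+1}-1\ge3$.

At a level $k\neq\nu$ the positive arcs are $\alpha_k,\alpha'_k$ if $y_k<0$, and $\beta_k,\beta'_k$ if $y_k>0$. Either pair matches $s_k,t_k$ with $s_{k-1},t_{k-1}$. At level $\nu$ the only positive arc is $\alpha'_\nu$ if $y_\nu=-1$, and $\beta_\nu$ if $y_\nu=1$.

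Hence all nodes of level less than $\nu$ are joined to $z$. So is $t_\nu$ if $y_\nu=-1$, and so is $s_\nu$ if $y_\nu=1$. For $k\ge\nu$ the nodes $s_k,t_k$ lie on opposite sides. This proves (i) and (ii).

The unused arcs of level above $\nu$ join the two sides, and those below $\nu$ lie on the side of $z$. Of the three unused arcs of level $\nu$, one lies on the side of $z$, and the other two join the sides in opposite directions. This proves (iii).

For $k\ge\nu$ let $\sigma_k=1$ if $s_k\in S$, and $\sigma_k=-1$ otherwise. For $k>\nu$ we have $\sigma_{k-1}=-\sigma_k\operatorname{sgn}y_k$. Since $k\ge 2$, (5.1) gives $\sigma_{k-1}y_{k-1}\equiv\sigma_ky_k\pmod4$. Thus $\sigma_\nu y_\nu\equiv y\pmod 4$. As $z\in S$ exactly when $\sigma_\nu y_\nu=1$, we have (iv).

When $y$ is increased by 2, each $y_k$ changes by 2. By (5.2), no new arc becomes positive at a level with $|y_k|\ge3$, and exactly one does at level $\nu$. Both flows are supported on spanning trees, so exactly one arc disappears. Their difference is a circulation on the cycle of the new arc, and it lowers the flow on $\omega$ by 2. The new arc therefore runs from $S$ to $T$, and is $e(y)$. The reverse change raises the flow on $\omega$, so $e'(y)$ runs from $T$ to $S$ in the new tree. ∎

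## 6. Expansions

An *expansion* of the skeleton is formed as follows.

- Each arc other than $\omega$ is replaced by a directed path of at least two arcs, its *chain*. The new *inner* nodes have supply zero.
- One *side arc* leaves each inner node. Its bounds lie in $[-E,E]$, where $E$ is a fixed positive integer.
- Let $W$ be $E$ times the number of side arcs, and let $\Lambda=4W$. The supplies of the skeleton are multiplied by $\Lambda$.
- The chain arcs and $\omega$ have bounds $0$ and $2^{K+3}\Lambda$.

The chains of the arcs of $F(y)$ are called *open*, and the others *closed*. A basis *lies over* $y$ if $\omega$ and all arcs of the open chains are basic, and every nonbasic chain arc carries zero. These basic arcs already connect all nodes of the skeleton. Hence each closed chain contains a nonbasic arc, and the side arcs of open chains are nonbasic.

**Lemma C.** *Consider a basis over $y$.*

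(i) *The flow on $\omega$, or on any chain arc, differs by at most $W$ from $\Lambda$ times the value of $f_y$ on the corresponding skeleton arc.*

(ii) *In a pivot whose cycle contains a side arc, neither $\omega$ nor an arc of an open chain reaches a bound, and no chain arc reaches its upper bound. The new basis lies over $y$.*

(iii) *Suppose that $y<J$ and that the chain of $e(y)$ has only one nonbasic arc. A pivot on this arc sends at least $\Lambda$ units, and is stopped by an arc of least flow in the chain of $e'(y)$. The new basis lies over $y+2$.*

Proof: Extend $\Lambda f_y$ along the chains, with zero on the side arcs. The actual flow differs from this by a circulation supported on side arcs and basic arcs. Decompose the circulation into cycles that agree with it in sign. Every such cycle contains a side arc, so their total weight is at most $W$. This gives (i).

In (ii) the amount sent is at most $2E\le W$. The arcs of open chains and $\omega$ carry at least $\Lambda-W=3W$, and no chain arc or $\omega$ carries more than $2^{K+2}\Lambda+W$.

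In (iii) the cycle is the expansion of the cycle of $e(y)$. Among its backward skeleton arcs, $e'(y)$ has $f_y=2$ and all others have $f_y\ge3$. Since $\Lambda\le 2\Lambda-W$ and $2\Lambda+W<3\Lambda-W$, the assertion follows from (i). No upper bound is reached. ∎

A closed chain is *at rest* if all its arcs are nonbasic and all its side arcs are basic with flow zero. In both constructions below we start over $y=-J$, with the closed chains at rest and the side arcs of the open chains at their upper bounds. The estimate in (i) shows that the resulting flow respects all bounds.

## 7. The Greedy Rule

Proof of Theorem 2: Replace each arc of level $k$, from $a$ to $b$, by an *entrance* $a\to w$ and an *exit* $w\to b$, both of cost 0. The side arc goes from $w$ to $b$. It has cost 1 and bounds $-1$ and $h_k=3K-k$, so that $2K\le h_k\le 3K-1$. Take $E=3K$, and give $\omega$ cost 4. There are $6K+1$ nodes and $12K+1$ arcs.

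In a basis over $y$ we may take $\pi=0$ on $S$ and $\pi=4$ on $T$. Write $\Delta=\pi(a)-\pi(b)$. Only the following states of a chain will occur, and all are non-degenerate.

*Open, with the side arc at its upper bound.* The side arc is admissible, with gain $h_k+1\le3K$.

*At rest.* Here $\pi(w)=\pi(b)-1$. The exit is admissible, with gain 1. The entrance has reduced cost $\Delta+1$, so it is admissible only if $\Delta=-4$. Its gain is then $3h_k\ge6K$, and the pivot leads to the next state.

*Primed.* The entrance is basic, the exit is nonbasic, and the side arc is at its upper bound. Here $\pi(w)=\pi(a)$. If $\Delta=-4$, only the exit is admissible. If $\Delta=4$, only the side arc is admissible; its gain is $5h_k\ge10K$, and the pivot returns the chain to rest.

Suppose that the basis lies over $y<J$, with all closed chains at rest and the side arcs of open chains at their upper bounds. The rule then makes three pivots.

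1. The greatest gain belongs to the entrance of a chain of lowest level directed from $S$ to $T$. By Lemma B(iii) this is the chain of $e(y)$, which becomes primed.
2. The exit of this chain now has gain at least $4\Lambda>9K$, and is chosen. By Lemma C(iii) the exit of the chain of $e'(y)$ leaves the basis, since it carries less than the entrance. The basis now lies over $y+2$.
3. The chain of $e'(y)$ is now primed, with $\Delta=4$ by Lemma B(v). Its side arc has gain at least $10K$, while every other gain is less than $9K$. The chain returns to rest.

The supposition now holds for $y+2$. We thus obtain $3J$ pivots, without ties. All potentials lie in $[-1,4]$, so Lemma A applies with $D=10$. ∎

## 8. Long Chains

Let $\tau$ be a positive integer, and put $L=10\tau$ and $E=KL+1$. The chain of an arc of level $k$, from $a$ to $b$, now has $kL$ arcs. Its inner nodes are $w_1,\dots,w_\ell$ in order, where $\ell=kL-1\le E-2$. The side arc of $w_i$ goes to $z$. It has cost 0 and bounds $-E$ and $1$.

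Starting from $P_0=0$, define

$$\gamma_k=P_{k-1}+1,\qquad \lambda_k=2\gamma_k+kL-2,\qquad P_k=P_{k-1}+\lambda_k. \tag{8.1}$$

The first and last arcs of a chain of level $k$ cost $\gamma_k$, and its other arcs cost 1. The whole chain therefore costs $\lambda_k$. The arc $\omega$ costs $6P_K$.

Throughout this section the basis lies over some $y$, and $\pi(z)=0$. A closed chain from $a$ to $b$ is *pressed* if $a\in S$ and $b\in T$. Its *active end* is $a$ if $z\in T$, and $b$ if $z\in S$. Other chains have no active end.

**Lemma D.** *Every skeleton node of $T$ exceeds every skeleton node of $S$ in potential by more than $\max_k\lambda_k$. For a closed chain of level $k$ from $a$ to $b$:*

- *$\pi(a)+\gamma_k>0$, unless $a$ is the active end;*
- *$\pi(b)-\gamma_k<0$, unless $b$ is the active end.*

Proof: By Lemma B(i), the potentials of skeleton nodes on one side differ by at most $2P_K$. Across the sides they therefore differ by at least $6P_K-4P_K>\lambda_k$.

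Suppose that $a$ is not the active end. If $a\in S$ and $z\in T$, then Lemma B(iii) would give $b\in T$, making $a$ active. So either $a\in T$ and $z\in S$, in which case $\pi(a)>0$, or $a$ is on the side of $z$.

In the latter case use the path of Lemma B(ii). If $a$ has level $k-1$, then $|\pi(a)|\le P_{k-1}<\gamma_k$. If $a$ has level $k$, then its leaving arc of level $k$ is the closed one, so the path uses its entering arc. Hence $\pi(a)\ge\lambda_k-P_{k-1}>-\gamma_k$.

The proof for $b$ is the same with the arcs reversed. ∎

The nonbasic arcs of a closed chain divide its inner nodes into *blocks*. The *tail block* is joined to $a$ by basic chain arcs, and the *head block* is joined to $b$. Either may be empty. The other blocks are *free*. An inner node is *upper* or *lower* if its side arc is nonbasic at $1$ or at $-E$, respectively.

**Lemma E.** *In a closed chain:*

- *every node of the tail block is upper;*
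- *the first node of a free block has a basic side arc, and its other nodes are upper;*
- *every node of the head block is upper or lower, and the first is lower.*

*Moreover, the basis is non-degenerate.*

Proof: The basic arcs form a spanning tree. Hence each free block has exactly one basic side arc, and the other blocks have none.

Flow can leave a free block or the tail block only by side arcs, and these carry out at most $\ell<E$ in all. Such a block therefore has no lower node. The first node of a free block or of the head block receives nothing from the chain, so it is not upper. This proves the description.

A basic chain arc of the tail block or a free block carries the number of upper nodes after it in the block, which is positive. The basic side arc of a free block carries minus the number of upper nodes in the block, which lies strictly between $-E$ and 1. A basic chain arc of the head block carries at least $E-\ell>0$. Lemma C(i) disposes of the remaining arcs and bounds. ∎

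In a pressed chain, the block at the active end is called the *front*. The nonbasic chain arc nearest that end is the *front arc*. In a chain that is not pressed there is no front, and all inner nodes count as outside it.

**Lemma F.** *In a closed chain:*

(i) *The front arc, if there is one, is admissible. No other chain arc is admissible.*

(ii) *Outside the front, the admissible side arcs are exactly those of the lower nodes and those of the upper nodes not in the head block.*

(iii) *A pivot on the side arc of such an upper node removes the chain arc entering that node from the basis. The node becomes the first node of a free block.*

(iv) *A pivot on the side arc of such a lower node makes it upper, unless it is first in the head block. In that case it splits off as a free block, together with the upper nodes that precede the next lower node (or $b$).*

(v) *If the front arc leads to a free block of one node, a pivot on it adds that node to the front. The side arc of the node is then inadmissible for as long as the basis lies over $y$.*

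Proof: The potentials in a free block are $0,1,2,\dots$. By Lemma D, they are positive in a tail block that is not the front, and negative in a head block that is not the front. They are negative in a front at the tail, and positive in a front at the head. The reduced cost of the side arc of $w_i$ is $\pi(w_i)$. This gives (ii).

Consider a nonbasic chain arc other than the front arc. Its tail is an inner node of potential at least 0, or is $a$ with $\pi(a)+\gamma_k>0$. Its head is an inner node of potential at most 0, or is $b$ with $\pi(b)-\gamma_k<0$. Its reduced cost is therefore positive.

The front arc has reduced cost $\pi(a)+\lambda_k-\pi(b)$ if it is the only nonbasic arc of the chain. Otherwise its reduced cost is at most $\pi(a)+\lambda_k$ when $a$ is active, and at most $\lambda_k-\pi(b)$ when $b$ is active. In each case it is negative by Lemma D. This proves (i).

By Lemma C(ii), the pivots in (iii)–(v) can be stopped only by the chain itself or by its side arcs.

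In (iii) the pivot lowers the side flow of the node, and the chain flows before it in its block. The least of these is on the arc entering the node, and is some $q\le\ell$. The side flow could fall by $E+1>q$. The basic side arc of the block, if there is one, rises to at most 0. So the entering chain arc stops the pivot.

In (iv) the pivot raises the side flow of the node by at most $E+1$, and lowers the chain flows after it. A chain arc preceded in the block by two lower nodes carries at least $2E-\ell>E+1$, and cannot stop the pivot. So a lower node other than the first becomes upper. For the first node, the least flow is on the arc entering the next lower node or $b$. This flow is at most $E$, and that arc stops the pivot.

In (v) the chain flows of the front increase, and the side flow of the new node moves from 0 to a bound. At the tail the node becomes upper and has negative potential. At the head it becomes lower and has positive potential. Its side arc is inadmissible in either case. ∎

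## 9. Timetables

A *timetable* prescribes times at which each arc is examined. No two examinations are simultaneous, and only finitely many occur in a bounded interval. We pivot on an arc whenever it is admissible at one of its examinations.

List the arcs of a chain in order from either end. The *relay* started from that end at time $\theta=\theta_0$ is defined by letting $\theta_i$ be the first examination of the $i$th arc after $\theta_{i-1}$.

Put $H=2^{K+2}KL$. A timetable is *regular* if, for every $\theta\in[0,H]$:

(9.1) every arc is examined in $(\theta,\theta+\tau]$;

(9.2) every relay started at $\theta$ satisfies $|\theta_i-\theta-i|\le\tau$ for all $i$.

**Theorem 4.** *In the network of Section 8, with the starting basis of Section 6, every regular timetable leads through bases over $-J,-J+2,\dots,J$ in turn. All bases met on the way are non-degenerate.*

Proof: Call the period during which the basis lies over $y$ *phase $y$*. We prove by induction:

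(9.3) At the start of each phase, the $7\tau$ arcs nearest the active end of each pressed chain are nonbasic.

This holds initially. Suppose that it holds at the start $\theta$ of phase $y<J$. By Lemma F(i), the only admissible chain arcs are front arcs. By Lemma C(ii), the phase can end only when the last nonbasic arc of a pressed chain enters.

*The fronts until time $\theta+2\tau$.* By (9.2), a relay started at $\theta$ passes at most $3\tau$ arcs in this time. By (9.3) and Lemma F(v), each front therefore meets only free blocks of one node, and advances exactly at the times of its relay. In particular, the phase does not end in this time.

*The nodes outside the fronts.* By Lemma F(ii)–(iv), no lower node is created outside a front, and every lower node there stays admissible until it is examined. By (9.1), none is left at time $\theta+\tau$. By Lemma E, every head block that is not a front is then empty.

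From that time on, no upper node is created outside a front, and every upper node there is admissible. None is left at time $\theta+2\tau$. So, for the remainder of the phase, every inner node of a closed chain outside a front is a free block by itself.

*The race.* It follows that each front continues to advance exactly at the times of its relay. Unless the phase ends first, the last arc of a pressed chain of level $k$ enters within $\tau$ of time $\theta+kL$. Since $L>2\tau$, Lemma B(iii) shows that the chain of $e(y)$, of level $\nu$, finishes first. By Lemma C(iii), phase $y+2$ then begins.

The phase has lasted at most $\nu L+\tau\le 2KL$. As there are fewer than $2^{K+1}$ phases, all the times at which we invoke regularity lie in $[0,H]$.

*The next phase.* Consider a chain that is pressed in phase $y+2$. It is not the chain of $e'(y)$, by Lemma B(v), so it was closed in phase $y$. If it was not pressed in phase $y$, it is now at rest, and (9.3) holds for it.

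If it was pressed, its level exceeds $\nu$. By (9.2), its front passed at most $\nu L+2\tau$ arcs. Hence at least $L-2\tau=8\tau$ arcs at its other end are nonbasic. By Lemma B(iv) the node $z$ has changed sides, so this other end is now the active one. Thus (9.3) holds again.

Non-degeneracy follows from Lemma E. ∎

The network has $O(K^2\tau)$ nodes and arcs, and its data have $O(K+\log\tau)$ binary digits. Lemma A applies with $D$ equal to one plus twice the sum of all arc costs. It remains to exhibit the two rules as timetables.

Proof of Theorem 1: Take $\tau=800K^2$, so that $m+n=O(K^4)$. Examine the arcs at the times of independent Poisson processes of rate 1. After each pivot, the next admissible arc to be examined is uniformly distributed over the admissible arcs, independently of the past. By Lemma A the sequence of pivots is that of Rule R. Since $J\ge2^K$ for $K\ge2$, it suffices to show that the timetable is regular with probability at least $1-2^{-K}$.

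Relay times are non-decreasing functions of the starting time. So it is enough to verify (9.1) and (9.2) for integers $\theta\le H+1$, with $\tau$ replaced by $\delta=\tau-1$.

For a given arc and a given $\theta$, (9.1) fails with probability $e^{-\delta}\le e^{-5K}$.

For a given relay, $\theta_i-\theta$ is a sum of $i\le KL$ independent exponential variables of mean 1. Such a variable $Y$ satisfies

$$\mathbb E\,e^{\rho(Y-1)}=\frac{e^{-\rho}}{1-\rho}\le e^{\rho^2}\qquad(|\rho|\le\tfrac12).$$

Markov's inequality with $\rho=\pm\delta/(2KL)$ gives

$$\Pr\bigl(|\theta_i-\theta-i|>\delta\bigr)\le 2\exp\Bigl(-\frac{\delta^2}{4KL}\Bigr)\le2\exp\Bigl(-\frac{\tau}{160K}\Bigr)=2e^{-5K}.$$

There are at most $2^KK^{O(1)}$ conditions in all. For large $K$, the probability that any fails is at most $2^{-K}$. ∎

Proof of Theorem 3: Take $\tau=2$, so that $m+n=O(K^2)$. Number the arcs of each chain from its tail. Put first the rows of all odd-numbered chain arcs, and then all other rows.

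By Lemma A, Rule C examines the arcs cyclically in this order. (Immediately after a step in a row, that row has no admissible cell.) For $p=0,1,2,\dots$, let the $p$th pass examine the first group of arcs during $(2p,2p+1)$ and the second during $(2p+1,2p+2)$, with the same spacing in each pass. Then (9.1) holds.

In any relay, $0<\theta_1-\theta\le2$. Consecutive arcs of a chain belong to different groups, so $\theta_{i+1}$ lies in the unit interval following that of $\theta_i$. Hence $|\theta_i-\theta_1-(i-1)|<1$, and (9.2) holds. Theorem 4 now gives at least $J$ steps. ∎

## Footnotes

1. Bracketed numbers cite the bibliography.

2. Rule C is essentially due to Cunningham [9], who showed that, with a suitable treatment of degeneracy, it cannot make exponentially many consecutive degenerate pivots on a network. Blanchard, De Loera and Louveaux [10] give a polynomial bound for Rule G on the assignment polytope. Moreover, any two vertices of a Hitchcock polytope are at most $m+n-1$ edges apart [11].

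   For general linear programs, the lower bound for Rule G is due to Jeroslow [6], that for Rule R to Friedmann, Hansen and Zwick [7], and that for Rule C to Avis and Friedmann [8]. The last two come from Markov decision processes with probabilistic transitions. Measured by the number of arcs of our network, Theorem 1 has the same exponent $1/4$ as [7]. Two other randomized rules are known to be superpolynomial on shortest path problems [12]. I know of no earlier superpolynomial lower bound on the number of non-degenerate steps of Rule R, G or C on networks.

3. In particular, our starting solutions are not the "preferred" ones of [1]. Some exponentially large data are unavoidable in bounds of this kind, since each step lowers the cost by at least one unit.

4. The skeleton is a variant of Zadeh's network [4]; see also the counting gadget of Disser and Skutella [13]. The geometric growth of the costs (8.1) has the same origin. Concealing a large gain behind a small one is Jeroslow's idea [6]. Controlling a random rule by races between structures of different lengths, which are repeatedly reset, is the idea of [7]. What is new here is the realization of these effects within a network, and especially the chains of Section 8, which can be entered from either end and are reset by a node of the skeleton itself.

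## BIBLIOGRAPHY

[1] M. M. Flood, "On the Hitchcock Distribution Problem," The RAND Corporation, revised December 1951; Pacific Journal of Mathematics, Vol. 3, 1953, pp. 369–386.

[2] F. L. Hitchcock, "The Distribution of a Product from Several Sources to Numerous Localities," Journal of Mathematics and Physics, Vol. 20, 1941, pp. 224–230.

[3] G. B. Dantzig, "Application of the Simplex Method to a Transportation Problem," in Activity Analysis of Production and Allocation, Wiley, 1951, pp. 359–373.

[4] N. Zadeh, "A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms," Mathematical Programming, Vol. 5, 1973, pp. 255–266.

[5] J. B. Orlin, "A Polynomial Time Primal Network Simplex Algorithm for Minimum Cost Flows," Mathematical Programming, Vol. 78, 1997, pp. 109–129.

[6] R. G. Jeroslow, "The Simplex Algorithm with the Pivot Rule of Maximizing Criterion Improvement," Discrete Mathematics, Vol. 4, 1973, pp. 367–377.

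[7] O. Friedmann, T. D. Hansen and U. Zwick, "Subexponential Lower Bounds for Randomized Pivoting Rules for the Simplex Algorithm," Proceedings of the 43rd ACM Symposium on Theory of Computing, 2011, pp. 283–292.

[8] D. Avis and O. Friedmann, "An Exponential Lower Bound for Cunningham's Rule," Mathematical Programming, Vol. 161, 2017, pp. 271–305.

[9] W. H. Cunningham, "Theoretical Properties of the Network Simplex Method," Mathematics of Operations Research, Vol. 4, 1979, pp. 196–208.

[10] M. Blanchard, J. A. De Loera and Q. Louveaux, "On the Length of Monotone Paths in Polyhedra," arXiv:2001.09575.

[11] S. Borgwardt, J. A. De Loera and E. Finhold, "The Diameters of Network-flow Polytopes Satisfy the Hirsch Conjecture," arXiv:1603.00325.

[12] O. Friedmann, T. D. Hansen and U. Zwick, "Random-Facet and Random-Bland Require Subexponential Time Even for Shortest Paths," arXiv:1410.7530.

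[13] Y. Disser and M. Skutella, "The Simplex Algorithm Is NP-Mighty," ACM Transactions on Algorithms, Vol. 15, 2019.
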